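# A four-thirds law for order-preserving tracking variables in noisy dynamic environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A single variable with suitably tuned positive feedback can follow the sign of a weak, switching signal with a delay that is within a constant factor of the statistical limit. Here we ask how small this factor can be. We take signals of known magnitude and consider all update rules that preserve the order of the tracking variable and decide by its sign. The error probability must be at most $\epsilon$ once a deadline has passed since the last switch. In Gaussian noise, as $\epsilon\to0$, every such rule needs at least $4/3$ times the deadline of an observer with unlimited memory. This remains true if the rule may consult a window of recent inputs that is short compared with the deadline. With such a window the factor $4/3$ is attained, by a rule that discounts evidence against its current decision. For weak signals and no window the best factor lies between $4/3$ and $7/5$, whereas critically tuned tanh feedback needs more than $1.47$ from its worst initial state. For any two distinct, mutually absolutely continuous input distributions we find the exact factor for rules with short windows. It always exceeds $1$ and never exceeds $3/2$.

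## 1. Introduction

Many models of biological decision-making summarise past experience in one number, such as the difference between two pheromone trails or two firing rates (Bogacz et al., 2006). Johansson et al. (2012) studied how well such a number can follow a signal of magnitude $h$ whose sign changes unpredictably, in noise of standard deviation $\sigma$. Their tracking variable responds to the input $x_t$ according to

$$y_t=(1-\lambda)y_{t-1}+\lambda\big(\tanh(\beta y_{t-1})+x_t\big).\tag{1}$$

Their Lemma 1 states that, for $\beta=1$ and a suitable decay rate $\lambda$, the sign is correct with probability $1-\epsilon$ after a time of order $\sigma^2/h^2$. They call this Fisher efficiency and leave the constant undetermined. Since the order cannot be improved, the remaining question is whether some form of feedback makes one variable as fast as an observer who remembers everything.

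Under other criteria one variable is enough. If switches follow a known Markov chain, the posterior log-odds obeys a scalar recursion and is optimal (Wonham, 1965; Veliz-Cuba et al., 2016). For detecting a single change with the least worst-case mean delay, the scalar CUSUM statistic is optimal (Page, 1954; Moustakides, 1986). For repeated changes, the trade-off between speed and accuracy has been analysed for particular rules, including an accumulator between two barriers (Khasminskii and Lazareva, 1992; Marano and Sayed, 2020) and linear forgetting (Bordignon et al., 2021).

The guarantee of Johansson et al. instead sets a deadline. Deadlines also arise in the detection of transient changes, where CUSUM has been compared with moving averages (Guépié et al., 2012; Sokolov et al., 2023). Lower bounds over all rules with restricted memory are classical when the number of states is finite (Hellman and Cover, 1970). We know of no earlier determination of the best deadline over all forms of feedback on a real variable.

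Here we prove a lower bound for every order-preserving update, and construct a positive feedback rule which attains it asymptotically using a short average of recent inputs. We then solve the same problem for general noise. Finally, we return to weak signals without averaging and give a feedback function that is strictly faster, for small $\epsilon$ and worst-case initial states, than both the critical system (1) and the barrier accumulator.

## 2. Tracking against a deadline

On each time step an agent observes $x_t=h_t+N_t$. The hidden signal $h_t\in\{-h,h\}$ is an arbitrary sequence, the $N_t\sim N(0,\sigma^2)$ are independent, and $h$ and $\sigma$ are known. Table 1 lists the main symbols.

**Table 1.** Symbols. $\Phi$ is the standard normal distribution function.

| Symbol | Description |
|---|---|
| $L=\sigma^2/h^2$ | Time scale of detection |
| $T$, $\epsilon$ | Deadline and permitted error probability |
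| $z$, $q$ | $\Phi^{-1}(1-\epsilon)$ and $\Phi^{-1}(3/4)$ |
| $T_0=Lz^2$ | Best deadline with unlimited memory, up to rounding |
| $m$ | Number of recent inputs available to an update |
| $[y]_{l}^{u}$ | The point of $[l,u]$ nearest to $y$ |

A *tracker with window $m$* is a recursion

$$y_t=F_t(y_{t-1};\,x_t,\dots,x_{t-m+1};\,\xi_t)\tag{2}$$

on an interval containing $0$, where each $F_t$ is measurable and **nondecreasing in $y_{t-1}$**. The $\xi_t$ represent internal noise and are independent of each other and of the inputs. Inputs before time $1$ are given fixed values. The action is $A_t=1$ if $y_t>0$ and $A_t=-1$ otherwise. The case $m=1$ has no window.

Some restriction on $F_t$ is necessary, since the digits of a real number can store the whole past. Ours says that two copies of the system receiving the same input never cross, as with the solutions of a scalar differential equation. It holds for Eq. (1) whenever $\beta\ge0$ and $0<\lambda\le1$, and for leaky and barrier accumulators. It allows multiple stable states, arbitrary nonlinear responses to the input, and a clock.

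We call a tracker *$(T,\epsilon)$-reliable* from an initial value $y_0$ if, for every signal,

$$\Pr[A_t\ne\operatorname{sign}(h_t)]\le\epsilon\quad\text{whenever }t\ge T\text{ and }h_{t-T+1}=\dots=h_t.$$

Even with unlimited memory this requires $T\ge T_0$, and the sign of the sum of the last $\lceil T_0\rceil$ inputs achieves it. As $\epsilon\to0$ we have $T_0\sim2L\log(1/\epsilon)$.

**Theorem 1.** *Let $\epsilon\le1/4$. If a tracker with window $m$ is $(T,\epsilon)$-reliable from some initial value, then*

$$T\ \ge\ \frac43L(z-q)^2-\frac m3-\frac12.\tag{3}$$

*If $m=1$, then also, for every integer $0\le n\le T$,*

$$\epsilon\ \ge\ \Phi\big(z-2\sqrt{n/L}\big)\,\Phi\big(-\sqrt{(T-n)/L}\big).\tag{4}$$

All proofs are in the Appendix. The idea is to present an ambiguous input. After a period of signal $-h$, let the input have mean $h/2$ for about $4T_0/9$ steps. This could still be noise, so a reliable tracker must remain negative. Now let the mean be zero. A variable started at the threshold tends to finish on one of its two sides, say the negative one, and a variable started below cannot overtake it. The tracker thus fails to switch. Evidence that the input is not a true switch accumulates at only a quarter of the full rate during the first phase, which costs an extra $\frac34\cdot\frac49T_0=T_0/3$ steps.

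To match this bound, let $\bar x_t$ be the average of the last $m$ inputs, put $a=h(T-m+1)/8$, and set

$$y_t=[\,y_{t-1}+g_t\,]_{-a}^{a},\qquad g_t=\begin{cases}\max\{\bar x_t,\ \bar x_t/2-h/8\},&y_{t-1}>0,\\[2pt] \min\{\bar x_t,\ \bar x_t/2+h/8\},&y_{t-1}\le0.\end{cases}\tag{5}$$

This rule accumulates evidence, except that evidence against the current decision counts only half once it exceeds $h/4$. The positive feedback therefore acts on the gain of the input.

**Theorem 2.** *For $1\le m\le T$, Eq. (5) defines a tracker which is $(T,\epsilon)$-reliable from every $y_0\in[-a,a]$, with*

$$\epsilon=\exp\left\{-(T-m+1)\left(\frac3{8L}-\frac{\log4}m\right)\right\}.\tag{6}$$

*Consequently, if $m/L\to\infty$ and $m/T_0\to0$, the least deadline achievable by a tracker with window $m$ is*

$$T=\left(\tfrac43+o(1)\right)T_0=\left(\tfrac83+o(1)\right)\frac{\sigma^2}{h^2}\log\frac1\epsilon.$$

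For weak signals we can take $m=\lceil L\sqrt{\log(1/\epsilon)}\rceil$, a vanishing fraction of the deadline. For strong signals, with $L\to0$ and $T_0\to\infty$, we can take $m=1$.

## 3. Other forms of noise

Many biological inputs are counts or binary events. We therefore let the inputs be independent with distribution $P_+$ or $P_-$ according to the sign of the signal. We assume only that these distributions are distinct and mutually absolutely continuous. Define

$$\ell=\log\frac{dP_+}{dP_-},\qquad c(s)=-\log \mathbb E_-e^{s\ell}\quad(0\le s\le1),\qquad C=\max_s c(s).$$

With unlimited memory the best error probability is $e^{-(C+o(1))T}$ (Chernoff, 1952). For a tracker, $C$ is replaced by

$$I^*=\sup_{s_-,\,s_+,\,s\in(0,1)}\ \min\left\{c(s_-),\ c(s_+),\ c(s)\Big/\left(\frac{1-s}{1-s_-}+\frac{s}{s_+}\right)\right\}.\tag{7}$$

**Theorem 3.** *Fix $P_+$ and $P_-$ as above.*

*(a) If there are $(T,e^{-IT})$-reliable trackers with windows $m=o(T)$ along a sequence $T\to\infty$, then $I\le I^*$.*

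*(b) For every $I<I^*$ there is a fixed $m$ such that, for all large $T$, some tracker with window $m$ is $(T,e^{-IT})$-reliable from every initial value.*

*(c) We always have $\frac23C\le I^*<C$, and the constant $\frac23$ is best possible. For the Gaussian inputs of Section 2, $I^*=\frac34C$.*

The deadline is thus lengthened by the factor $C/I^*\in(1,3/2]$. The upper end is approached by binary observations that are rarely wrong.

## 4. Weak signals without a window

We now return to Gaussian noise with $L\ge1$, and to rules which, like Eq. (1), simply add each new input to a function of the state.

**Theorem 4.** *(a) There are a smooth odd nonincreasing function $b$ and constants $K,T_1$ such that, for all $L\ge1$ and $T\ge T_1$,*

$$y_t=\left[\,y_{t-1}+\frac{b(y_{t-1})+x_t/h}{T}\,\right]_{-0.194}^{0.194}\tag{8}$$

*is a tracker that is $(T,Ke^{-0.358T/L})$-reliable from every initial value. In particular, for all small enough $\epsilon$ it achieves $T\le\frac75T_0$.*

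*(b) Suppose the barrier accumulator $y_t=[y_{t-1}+x_t/h]_{-a}^a$ is $(T,\epsilon)$-reliable from every $y_0\in[-a,a]$. Then, for $L\ge1$ and any choice of $a$, as $\epsilon\to0$,*

$$\liminf T/T_0\ge(3+2\sqrt2)/4>1.45.$$

*(c) Suppose Eq. (1) with $\beta=1$ is $(T,\epsilon)$-reliable from every $y_0\in[-1,1]$. Then, for fixed $\sigma$ and any choice of $\lambda\in(0,1]$, as $h,\epsilon\to0$,*

$$\liminf T/T_0\ge1+\frac{\pi}{2^{1/3}\,3\sqrt3}>1.47.$$

The initial values in (c) are those of Lemma 1 of Johansson et al. The function $b$ in (a) is a smoothed staircase, close to $-0.01$ on $(0,0.06)$ and to $-0.1$ beyond. It gives a nearly neutral centre, with a stronger pull from the outer region. By Theorem 1, no tracker without a window can improve on the factor $7/5$ by more than five per cent.

## 5. Discussion

We have shown that an order-preserving tracking variable cannot be fully efficient against a deadline. In Gaussian noise and at small error probabilities it needs a third more time than the statistical limit, however its feedback is tuned. The conclusion extends to the sampling problem of Johansson et al. with zero baseline reward. There the reward for action $A$ is $r=Ah_t/2+N/\sqrt2$, so $2Ar$ has distribution $N(h_t,2\sigma^2)$ whichever action is taken. Theorems 1 and 2 apply to this input with $L$ doubled.

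The rule (5) displays a confirmation bias. Benefits of such biases have been found for agents with finitely many memory states (Wilson, 2014) and for reinforcement learners with noisy decisions (Lefebvre et al., 2022). Here the bias protects a correct decision against bursts of contrary evidence. The barriers can then be placed closer to the threshold, which shortens the response to a real switch.

There are two limitations. First, the factor $4/3$ is asymptotic, and our bounds approach it slowly. At $\epsilon=10^{-3}$ and large $L$, Eq. (4) with $n\approx1.2L$ gives only $T\ge1.08\,T_0$. Second, we have not determined the exact factor for weak signals without a window. It lies between $4/3$ and $7/5$.

## Appendix

We use two standard tools. The first is a consequence of the Neyman–Pearson lemma. Let $P$ and $P'$ be Gaussian input laws with means $(\mu_t)$ and $(\mu'_t)$ over a finite period. For any event $B$ determined by these inputs and the internal noise,

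$$P(B)\ge\Phi(u)\ \Longrightarrow\ P'(B)\ge\Phi(u-d),\qquad d^2=\sum_t(\mu_t-\mu_t')^2/\sigma^2.\tag{9}$$

Applied to the two constant signals, this gives $T\ge T_0$.

The second is monotone coupling. Let $Z^\tau_t$, $t\ge\tau$, be a copy of the tracker started from $0$ at time $\tau$ and driven by the same inputs and internal noise. It depends only on inputs from time $\tau-m+2$ onwards, and

$$y_\tau\le0\ \Rightarrow\ y_t\le Z_t^\tau,\qquad y_\tau\ge0\ \Rightarrow\ y_t\ge Z_t^\tau.\tag{10}$$

### Proof of Theorem 1

Put $S=L(z-q)^2$, so that $S\le T_0\le T$. If $m-1>S$, then (3) follows from $T\ge S$. Otherwise let

$$n=\lfloor4(S-m+1)/9\rfloor,\qquad \tau=T+n+m-1\le2T.$$

The variable $Z=Z^\tau_{2T}$ depends only on inputs after time $T+n$. When these have mean zero, one of the events $Z\le0$ and $Z>0$ has probability at least $1/2$. We treat the first case. The second is the same with all input means reversed.

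Let $Q$ give the inputs mean $-h$ up to time $T$, mean $h/2$ for the next $n$ steps, and mean zero thereafter. Under the constant signal $-h$ we have $\Pr[y_\tau\le0]\ge\Phi(z)$. Up to time $\tau$, the distance from this law to $Q$ satisfies

$$d^2=(9n/4+m-1)/L\le(z-q)^2.$$

Hence $Q[y_\tau\le0]\ge\Phi(q)=3/4$ by (9). By (10),

$$Q[y_{2T}\le0]\ge Q[y_\tau\le0,\ Z\le0]\ge\tfrac14=\Phi(-q).$$

Under the signal that switches from $-h$ to $h$ after time $T$, the event $y_{2T}\le0$ has probability at most $\Phi(-z)$. The squared distance from this law to $Q$ is $(n/4+T-n)/L$. So (9) gives $T-3n/4\ge S$, and

$$T\ge S+\frac{S-m+1}3-\frac34,$$

which implies (3).

For (4), take any $0\le n\le T$, put $\tau=T+n$, and choose the direction of the switch as above. Under the switching signal, (9) gives $\Pr[y_\tau\le0]\ge\Phi(z-2\sqrt{n/L})$ and $\Pr[Z\le0]\ge\Phi(-\sqrt{(T-n)/L})$. When $m=1$ these events are independent, and together they force an error at time $2T$. ∎

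### Proof of Theorems 2 and 3(b)

Choose $s_-,s_+,s$ and a number $I>0$ no larger than the minimum in (7). Put

$$\theta_-=\frac I{1-s_-},\qquad\theta_+=\frac I{s_+},\qquad\kappa=(1-s)\theta_-+s\theta_+,\tag{11}$$

so that $\kappa\le c(s)$. Let $n=T-m+1$, and let $\bar\ell$ be the average of $\ell$ over the current window. Define

$$g_+=\max\left\{\bar\ell+\theta_+-\theta_-,\ \frac{s_-}{s}(\bar\ell-\theta_-)\right\},\qquad a_+=\frac{s_-\theta_-}{s}\,n,$$

$$g_-=\min\left\{\bar\ell+\theta_+-\theta_-,\ \frac{1-s_+}{1-s}(\bar\ell+\theta_+)\right\},\qquad a_-=\frac{(1-s_+)\theta_+}{1-s}\,n.$$

The tracker adds $g_+$ if $y>0$ and $g_-$ otherwise, and then clips to $[-a_-,a_+]$. It preserves order because $g_-\le g_+$.

Suppose the signal has been positive for the $T$ steps ending at time $t$. The windows of the last $n$ updates lie within this period. For each of these updates set

$$R=\max\{0,\ I-(1-s_-)\bar\ell,\ I-(1-s_+)\bar\ell,\ \kappa-(1-s)\bar\ell\}.$$

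Since $\mathbb E_+e^{-(1-u)\ell}=e^{-c(u)}$, each of the four entries $X$ satisfies $\mathbb E_+e^{mX}\le1$. Thus $\mathbb E_+e^{mR}\le4$. Substituting (11) in the definitions of $g_\pm$ gives

$$g_+\ge g_-\ge\frac{\theta_+-R}{1-s},\qquad g_+\ge-\frac{s_-}{s(1-s_-)}R.\tag{12}$$

We claim that $y_t\le0$ implies $\sum R\ge nI$, where the sum is over the last $n$ updates.

If none of these updates ends at $a_+$, clipping can only have raised the state. The increments then sum to at most $a_-$, and the first part of (12) gives $\sum R\ge n\theta_+-(1-s)a_-=nI$.

Otherwise, consider the updates after the last visit to $a_+$, up to the first later time at which $y\le0$. They all use $g_+$, and their increments sum to at most $-a_+$. The second part of (12), with $R\ge0$, gives $\sum R\ge a_+s(1-s_-)/s_-=nI$. This proves the claim.

Following Hoeffding (1963), split the $n$ updates into residue classes modulo $m$. Within a class the windows are disjoint, so the values of $R$ are independent. Hölder's inequality across the $m$ classes gives $\mathbb E_+e^{\sum R}\le4^{n/m}$. Hence

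$$\Pr[y_t\le0]\le\exp\{-n(I-(\log4)/m)\}.\tag{13}$$

For a negative signal, replace $(y,\ell,s,s_-,s_+)$ by $(-y,-\ell,1-s,1-s_+,1-s_-)$. This changes only the convention at $y=0$, which does not affect the argument. Taking $I$ close to $I^*$ and $m$ large proves Theorem 3(b).

In the Gaussian case $\ell=2hx/\sigma^2$ and $c(s)=2s(1-s)/L$. We may take $(s_-,s,s_+)=(\frac14,\frac12,\frac34)$ and $I=3/(8L)$, so that $\theta_\pm=1/(2L)$. Dividing the state by $2h/\sigma^2$ gives (5), and (13) becomes (6). The last statement of Theorem 2 follows from (3) and (6). ∎

### Proof of Theorem 3(a)

The function $c$ is continuous and strictly concave on $[0,1]$, smooth in the interior, and zero at both ends. For $0<u<1$ let $dP_u=e^{u\ell+c(u)}dP_-$. The Kullback–Leibler divergences of this distribution are

$$D(P_u\|P_-)=c(u)-uc'(u),\qquad D(P_u\|P_+)=c(u)+(1-u)c'(u).\tag{14}$$

Suppose $I>I^*$. By part (c), proved independently below, we may decrease $I$ so that $I^*<I<C$. Let $s_-<s_+$ be the two solutions of $c=I$, and define $\theta_\pm$ by (11). Since $I>I^*$,

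$$c(s)<(1-s)\theta_-+s\theta_+\quad\text{for every }s\in(0,1).$$

By the mean value theorem $c'$ takes the values $\theta_+$ and $-\theta_-$. We can therefore fix $s$ with $c'(s)=\theta_+-\theta_-$. By (14),

$$D(P_s\|P_+)<\theta_+,\qquad D(P_s\|P_-)<\theta_-.\tag{15}$$

The distribution $P_s$ will play the part of the zero-mean input.

Write $D_\pm=D(P_{s_+}\|P_\pm)$. By (14), $s_+D_++(1-s_+)D_-=I$, and $D_->I$ because $c'(s_+)<0$. Thus $\gamma_0=I/D_-$ lies in $(0,1)$, and

$$\gamma_0D_++(1-\gamma_0)\theta_+=\theta_+-\gamma_0\frac{1-s_+}{s_+}D_-=I.$$

By (15), some rational $\gamma$ slightly below $\gamma_0$ satisfies

$$\gamma D_-<I,\qquad\gamma D_++(1-\gamma)D(P_s\|P_+)<I.\tag{16}$$

Put $\rho_+=1-\gamma$, and take integers $r=\rho_+T+O(1)$ and $\tau\ge2T$. Let $Q$ use $P_-$ up to time $\tau+r-T$, then $P_{s_+}$ up to time $\tau-m+1$, and $P_s$ thereafter.

We compare $Q$ with two laws $P$: that of the constant negative signal up to time $\tau$, and that of the signal which turns positive after time $\tau+r-T$, up to time $\tau+r$. By the law of large numbers, $T^{-1}\log(dQ/dP)$ converges in $Q$-probability to the respective left-hand sides of (16). For any event $B$,

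$$Q(B)\le e^{I'T}P(B)+Q[\log(dQ/dP)>I'T].$$

Take $I'<I$ above both limits. Reliability then shows that, with $Q$-probability tending to one, $y_\tau\le0$ and $y_{\tau+r}>0$. By (10) these imply $Z^\tau_{\tau+r}>0$, an event which involves only inputs with distribution $P_s$. So, under independent $P_s$ inputs and uniformly in $\tau\ge2T$,

$$\Pr[Z^\tau_{\tau+r}>0]\to1\qquad\text{when }r=\rho_+T+O(1).\tag{17}$$

Exchanging the roles of the two signs gives a rational $\rho_-\in(0,1)$ such that, under the same inputs,

$$\Pr[Z^\tau_{\tau+r}\le0]\to1\qquad\text{when }r=\rho_-T+O(1).\tag{18}$$

Write $\rho_\pm=k_\pm/k$ with positive integers $k_\pm,k$, and set $r_\pm=k_\pm\lfloor T/k\rfloor$. Start the tracker from $0$ at time $2T$ and run it on $P_s$ inputs for $k_-r_+=k_+r_-$ steps. Dividing this period into $k_-$ blocks of length $r_+$, we see from (10) and (17) that the final state is positive with probability tending to one. Dividing it into $k_+$ blocks of length $r_-$, we see from (10) and (18) that it is nonpositive with probability tending to one. This is a contradiction. ∎

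### Proof of Theorem 3(c)

Let $s_0\in(0,1)$ be the unique maximiser of $c$. The third entry in (7) is at most

$$C\max\{1-s_-,\,s_+\}.\tag{19}$$

If the first two entries tend to $C$, then $s_\pm\to s_0$ and (19) stays away from $C$. Hence $I^*<C$.

For the lower bound take $s=s_0$, $s_-=\frac23s_0$ and $1-s_+=\frac23(1-s_0)$. Concavity gives $c(s_\pm)\ge\frac23C$. The denominator in (7) equals $\varphi(s_0)+\varphi(1-s_0)$, where $\varphi(u)=(1-u)/(1-2u/3)$ is concave. It is therefore at most $2\varphi(1/2)=3/2$, and $I^*\ge\frac23C$.

In the Gaussian case, $c(s_\pm)>\frac34C$ forces $s_\pm\in(\frac14,\frac34)$, and then (19) is below $\frac34C$. With the parameters used for Theorem 2, this gives $I^*=\frac34C$.

Finally, let the input equal the sign of the signal except with probability $p$. As $p\to0$, $c(u)/C\to2\min\{u,1-u\}$ uniformly. If all three entries in (7) are at least $\eta C$, then (19) gives $\eta\le1-\eta/2+o(1)$. Hence $I^*/C\to2/3$. ∎

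### Proof of Theorem 4(a)

We use exponential supermartingales built from solutions of a Hamilton–Jacobi equation, as in the theory of Freidlin and Wentzell (1984).

Put $a=0.194$. Let $b_0$ be the odd function equal to $-0.01$ on $(0,0.06]$ and to $-0.1$ on $(0.06,\infty)$. Let $b$ be smooth, odd and nonincreasing, and equal to $b_0$ except within a small distance $\delta$ of its jumps. Eq. (8) preserves order once $T\ge\max|b'|$.

By symmetry it suffices to bound $\Pr[y_T\le0]$ under the signal $h$, from any initial value. The increment before clipping is $\Delta=(v(y)+\sqrt L\,\zeta)/T$, where $v=1+b\in[0.9,1.1]$ and $\zeta$ is standard normal.

Let $\Lambda=T/L$, and let $V$ be a function with $|V'|,|V''|\le M$. Since $L\ge1$, Taylor's formula gives

$$\Lambda\big(V(y+\Delta)-V(y)\big)\le\frac{vV'}L+\frac{V'\zeta}{\sqrt L}+\frac{M(2+\zeta^2)}T.$$

We have $\mathbb Ee^{p\zeta+w\zeta^2}=(1-2w)^{-1/2}e^{p^2/(2-4w)}$ for $w<1/2$. Hence, for $T\ge4M$,

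$$\mathbb E\,e^{\Lambda(V(y+\Delta)-V(y))}\le\exp\left\{\frac{vV'+V'^2/2}{L}+\frac{K_1}T\right\},\tag{20}$$

where $K_1$ depends only on $M$.

*Paths that do not reach $a$.* We use two choices of parameters,

$$(r,r',\mu)=(0,\ 0.06-\delta,\ 0.99-\delta)\quad\text{and}\quad(0.06-\delta,\ a,\ 0.9-\delta).$$

For each, let $\rho(y)=\sqrt{v(\min\{y,r'\})^2-\mu^2}$. This is positive, and it is smooth because $v$ is constant just below $r'$. Define

$$V_1(y)=\int_{-a}^y(\rho-v),\qquad V_2(y)=V_1(y)-2\int_r^y\rho.$$

Both functions are decreasing, and both satisfy $vV'+V'^2/2=-\mu^2/2$ for $y\le r'$.

Let $U_t=V_1(y_t)$ before the first time that $y_t\ge r$, and $U_t=V_2(y_t)$ from then on. We have $U_0\le0$. Neither the change from $V_1$ to $V_2$ nor clipping at $-a$ can increase $U$. By (20),

$$\exp\{\Lambda U_t+t\mu^2/(2L)-K_1t/T\}\ \mathbf 1\{\max_{i\le t}y_i<r'\}$$

is a supermartingale. If $y_T\le0$ and the path has reached $[r,\infty)$, then $U_T\ge V_2(0)$. When $r=0$ this holds whether or not it has done so, since $V_1(0)=V_2(0)$.

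Our two choices thus cover all paths with $y_T\le0$ and $\max y_i<a$. By Markov's inequality each contributes probability at most $e^{K_1-\Lambda G}$, where

$$G=\frac{\mu^2}2-\int_{-a}^0(v-\rho)+2\int_0^r\rho.$$

As $\delta\to0$, the two values of $G$ tend to

$$0.49005-0.06\,(1.01-0.2)-0.134\,(1.1-\sqrt{0.2299})>0.3582,$$

$$0.405-0.06\,(1.01-\sqrt{0.2101})-0.134\,(1.1-\sqrt{0.4})+0.12\sqrt{0.1701}>0.3587.$$

*Paths that reach $a$.* Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ below $a-\delta$ and to $0$ above $a$. Put $V(y)=2\int_y^av\chi$. Then $vV'+V'^2/2=-2v^2\chi(1-\chi)\le0$, and clipping at either end does not increase $V$. Applying (20) from the first visit to $a$ bounds the contribution of these paths by $e^{K_1-\Lambda V(0)}$. As $\delta\to0$,

$$V(0)\to2(0.06\cdot0.99+0.134\cdot0.9)=0.36.$$

Fix $\delta$ so that all three exponents exceed $0.358$, and add the three bounds. The last assertion follows because $1/(2\cdot0.358)<7/5$. ∎

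### Proof of Theorem 4(b) and (c)

Since $T\ge T_0$ and $\epsilon\to0$, we have $T/L\to\infty$. We first reduce the problem to deterministic inputs.

**Lemma 1.** *Let $Y_t=f(Y_{t-1})+x_t/h$, where $f$ is odd, nondecreasing and $1$-Lipschitz, be $(T,\epsilon)$-reliable from $Y_0$, with $L\ge1$ and $\epsilon\to0$. Suppose that replacing $x_t/h$ by numbers $u_1,\dots,u_n$, where $T\le n=O(T)$, leads from $Y_0$ to a state at most $W$, where $0\le W=O(T)$. Then*

$$T_0\le\sum_t(1-u_t)^2+4W+o(T).$$

*Proof.* Give the inputs means $hu_t$. As $f$ is $1$-Lipschitz, the mean square distance from the deterministic path grows by at most $L$ per step, and $nL=o(T^2)$. So, for fixed $\delta>0$, we have $Y_n\le W+\delta T$ with probability tending to one.

Continue for $k=\lceil W+2\delta T\rceil$ steps with mean $-h$. Since $f(Y)\le Y$ for $Y>0$, the path visits $(-\infty,0]$ in this period with probability tending to one. From the first such visit it stays below a copy started at $0$ and driven by the noise alone, whose distribution is symmetric. Hence eventually $\Pr[Y_{n+k}\le0]\ge1/4$.

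Comparison with the constant signal $h$ by (9) gives $L(z-q)^2\le\sum(1-u_t)^2+4k$. The left side is $T_0-o(T)$, and $\delta$ is arbitrary. ∎

For (b), the value before clipping has the form in Lemma 1 and the same sign as $y_t$. If $a>T$, starting at $-a$ with $u_t=1$ gives $T_0=o(T)$. If $a\le T$, we use two inputs of length $T$: $u_t=1$ starting from $a$, and $u_t=a/T$ starting from $-a$. They give

$$T_0/T\le\min\{4a/T,\ (1-a/T)^2\}+o(1)\le12-8\sqrt2+o(1),$$

which proves (b).

For (c), put $Y=y/(\lambda h)$. Lemma 1 applies with

$$f(Y)=Y-k(Y),\qquad k(Y)=\frac{\lambda hY-\tanh(\lambda hY)}h.$$

Let $a=(3h)^{1/3}/(\lambda h)$, which tends to infinity. For $w\ge0$ we have $0\le k(aw)\le w^3$, and $k(aw)\to w^3$ locally uniformly. For any fixed $M$, all initial values in $[-Ma,Ma]$ are eventually allowed.

First start at $-Ma$ and run for $T$ steps, using $u=1/2$ for as long as this keeps the state nonpositive, and $u=0$ afterwards. The final state is nonpositive. Each step of the first kind moves the state by at most $\frac12+|Y/a|^3$. Unless time runs out, there are therefore at least $(1-o(1))\,a\int_0^M(\frac12+w^3)^{-1}dw$ such steps. Applying Lemma 1 and letting $M\to\infty$ gives

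$$T_0\le T-\tfrac34\min\{Ja,T\}+o(T),\qquad J=\int_0^\infty\frac{dw}{\frac12+w^3}=\frac{2^{5/3}\pi}{3\sqrt3}.\tag{21}$$

If $Ja\ge T$, then $T_0\le T/4+o(T)$ and we are done. So suppose $Ja<T$.

Now start at $Y=(1-\delta)a$ and hold the state there for $T$ steps with $u=k(Y)$. This contributes at most $(9\delta^2+o(1))T$ to $\sum(1-u_t)^2$. Then use $u=2k(Y)-1$, which lowers the state by $1-k(Y)\ge\delta$ per step, until it is nonpositive. As $k$ is increasing, this contributes

$$4\sum\big(1-k(Y_t)\big)^2\le4\int_0^a(1-k)+4=3a+o(T).$$

Applying Lemma 1 and letting $\delta\to0$ gives $T_0\le3a+o(T)$. Together with (21), this yields $(1+o(1))T\ge(1+J/4)T_0$, which is (c). ∎
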